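\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\SW}{\mathrm{SW}}

\begin{document}

\title{The Exact Power--Efficiency Tradeoff of the Proportional Share Auction in Multi-relay Amplify-and-Forward Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Relay power allocation is studied for amplify-and-forward networks with orthogonal channels, in which a user's rate increase is neither concave nor subadditive. Each relay has $\alpha$ times its nominal power, $1\le\alpha\le2$, and sells it by a pay-your-bid proportional share auction. It is proved that every mixed or coarse correlated equilibrium attains, in expectation, at least the fraction $\alpha-1$ of the largest total rate increase possible at nominal power, less the reserve bids, which may be arbitrarily small. A 3~dB margin therefore recovers the whole nominal optimum, for all channel gains and all network sizes. Asynchronous best responses to perturbed running averages approach the same guarantee in expected time average, in polynomial time when delays are bounded. For $\alpha<2$ the fraction $\alpha-1$ is exact for the auction, already with one relay. If users may have prescribed multi-hop routes or prescribed groups of relays, it is NP-hard to exceed this fraction even by centralized control.
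\end{abstract}

\section{Introduction}

Cooperative communication lets a wireless user borrow the antennas and the power of nearby relays. Every relay transmission also takes up time or bandwidth. Relaying therefore pays only above a threshold power, and adding a relay can lower the rate. In a large network, deciding who uses which relays, and with how much power, is a non-concave combinatorial problem whose data are scattered among selfish users.

Huang, Han, Chiang and Poor \cite{HHCP,HHCPJ} proposed to solve this problem by share auctions with asynchronous bid updates. For multiple relays, \cite{HHCP} states that an equilibrium of the power auction is efficient if all power is used and every user uses every relay. This hypothesis sets relay selection aside. Without it, the auctions of \cite{HHCP} can lose the entire benefit of relaying at all prices (Section~\ref{sec:tight}). The question remains how much efficiency a distributed auction can guarantee in an arbitrary network.

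In this paper we answer this question in terms of a power margin. We keep the allocation rule of \cite{HHCP}, charge each user its bid as in Kelly's mechanism \cite{Kelly}, and give each relay $\alpha\in[1,2]$ times its nominal power. The benchmark is the centralized optimum at nominal power.
\begin{itemize}
\item Every equilibrium attains the fraction $\alpha-1$ of the benchmark, up to the reserve bids. This covers mixed and coarse correlated equilibria, and Bayesian equilibria with independent private channels (Theorem~\ref{th:eff}). With budgets in place of payments, $\alpha=2$ gives a fairness guarantee to every group of users (Theorem~\ref{th:fair}).
\item A simple asynchronous update rule approaches the same efficiency in expected time average. It takes polynomial time if delays are bounded (Theorem~\ref{th:async}).
\item For $\alpha<2$ the fraction $\alpha-1$ is exact for the auction (Theorem~\ref{th:tight}). Once prescribed multi-hop routes or relay groups are allowed, no polynomial-time algorithm does better unless $\mathrm{P}=\mathrm{NP}$ (Theorem~\ref{th:hard}). In the original model of \cite{HHCP} we prove the weaker statement that some constant margin is computationally necessary (Theorem~\ref{th:basic}).
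\end{itemize}
In the general model, then, 3~dB is the margin that a polynomial-time central controller needs to match the optimum, and selfish users with local channel knowledge need no more. The reason is that the amplify-and-forward rate increase is \emph{convex in the reciprocals} of the relay powers, while under a share rule these reciprocals are \emph{affine} in the opponents' bids. Fluctuating competition is thus never worse than its average.

Earlier work on relay allocation includes centralized dual methods \cite{NgYu}, convex relaxations with heuristic rounding \cite{KA}, and an auction that is optimal for price-taking users and a concave approximation of the rate \cite{LTH}. For Kelly's mechanism, Johari and Tsitsiklis \cite{JT} proved efficiency $3/4$ at pure equilibria with concave valuations. Constant bounds for coarse correlated and Bayesian equilibria were given in \cite{ST,CV}, and Christodoulou, Sgouritsa and Tang \cite{CST} obtained $1/2$ for subadditive valuations. The recent, more efficient variants in \cite{CFS} concern one resource and concave valuations. None of these bounds for Kelly-type mechanisms applies to a valuation that vanishes below a threshold.

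Several of our tools are borrowed. Comparing an equilibrium with an optimum that has fewer resources follows Roughgarden and Tardos \cite{RT}. Our deviation argument is a smoothness argument \cite{ST}, and bidding against the expected competition appears in \cite{CV}. The update rule is a form of following the perturbed leader \cite{KV}, with a target close to the no-envy benchmark of \cite{DS}. The hardness proof uses partition systems in the manner of Feige \cite{Feige} and of \cite{BFF,PG}. In particular, Paccagnan and Gairing \cite{PG} showed that equilibria of congestion games match the hardness threshold when taxes are computed centrally from the instance. Our auction uses no information about the instance.

\section{System Model and Network Objectives}

There are $I$ users (source-destination pairs) and $K$ relays. As in \cite{HHCP}, transmissions do not interfere, source powers are fixed, and relays amplify and forward (AF). The bandwidth is normalized to one. Let $x_{ik}\ge0$ be the power that relay $k$ spends on user $i$, in units of the nominal power of that relay, and let $x_i=(x_{ik})_k$.

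User $i$ has a direct link with SNR $\Gamma_i\ge0$. A \emph{route} $r$ of user $i$ is a nonempty sequence of distinct relays. Its first hop has SNR $a_r>0$, and the hop leaving relay $k$ has SNR $g_{rk}x_{ik}$, where $g_{rk}>0$. These parameters may differ from user to user. The end-to-end SNR $s_r$ is given by the standard formula \cite{HA}
\begin{equation}\label{eq:snr}
1+\frac1{s_r}=\Big(1+\frac1{a_r}\Big)\prod_{k\in r}\Big(1+\frac1{g_{rk}x_{ik}}\Big),
\end{equation}
with $s_r=0$ if a relay of $r$ supplies no power. For a two-hop route, which has one relay, this reads $s=agx/(a+gx+1)$.

A \emph{mode} $M$ is a set of routes with no relay in common. Let $m(M)$ be its number of relays. User $i$ has a family $\mathcal M_i$ of admissible modes, which includes the empty mode. With maximal ratio combining, its rate increase is
\begin{equation}\label{eq:v}
v_i(x_i)=\max_{M\in\mathcal M_i}\frac{\log_2\big(1+\Gamma_i+\sum_{r\in M}s_r\big)}{1+m(M)}-\log_2(1+\Gamma_i).
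\end{equation}
This function is continuous, nonnegative and nondecreasing, and $v_i(0)=0$. In computational statements, $\mathcal M_i$ is given as a list of modes, each of which is admissible either as a whole only or together with all its subsets.

In the \emph{basic model}, each user has one two-hop route through every relay, and all sets of these routes are admissible. This is the model of \cite{HHCP}. (There a user must use each relay that supplies it with power. The optimum is the same, since unwanted power can be switched off.)

The efficiency objective is the total rate increase $\SW(x)=\sum_iv_i(x_i)$. For $0<\rho\le1$ define
\begin{equation}\label{eq:opt}
\OPT_\rho=\max\Big\{\SW(x):\ \sum_ix_{ik}\le1,\ \ 0\le x_{ik}\le\rho\ \text{ for all }i,k\Big\}.
\end{equation}
The main case is $\OPT=\OPT_1$, which in the basic model is the efficiency problem of \cite{HHCP}. A smaller $\rho$ describes networks in which no user needs a large part of any relay.

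The following property underlies all our positive results.

\begin{lemma}\label{lem:convex}
Fix a set $S$ of relays. Put $x_{ik}=1/y_k$ for $k\in S$ and $x_{ik}=0$ otherwise. Then $v_i$ is a convex nonincreasing function of $y\in(0,\infty)^S$.
\end{lemma}

\begin{proof}
Routes not contained in $S$ have $s_r=0$. For any other route, (\ref{eq:snr}) gives
\[
q_r:=\frac{s_r}{1+s_r}=\frac{a_r}{1+a_r}\prod_{k\in r}\frac1{1+y_k/g_{rk}} .
\]
Hence $q_r<1$ and $\log q_r$ is convex in $y$. By H\"older's inequality, convergent sums of log-convex functions are log-convex. Since $s_r=\sum_{n\ge1}q_r^n$, the function $1+\Gamma_i+\sum_{r\in M}s_r$ is log-convex for every $M$. So (\ref{eq:v}) is a maximum of convex functions. Monotonicity is clear from (\ref{eq:snr}).
\end{proof}

\section{Auction Mechanism}

The auction has a power margin $\alpha\ge1$ and the following rules.
\begin{itemize}
\item \emph{Initialization}: The relays announce a reserve bid $\beta>0$. No prices are set.
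\item \emph{Bids}: User $i$ sends a bid $b_{ik}\ge0$ to each relay $k$.
\item \emph{Allocation}: Relay $k$ supplies $x_{ik}=\alpha b_{ik}/(\sum_jb_{jk}+\beta)$.
\item \emph{Payments}: User $i$ pays $|b_i|$, where $|\cdot|$ denotes the $\ell_1$ norm.
\end{itemize}
Let $z_i=\sum_{j\ne i}b_j$ be the vector of competing bids. A user who bids $b$ against $z$ has payoff
\[
U_i(b,z)=v_i\Big(\Big(\frac{\alpha b_k}{b_k+z_k+\beta}\Big)_k\Big)-|b| .
\]
Throughout, $H>0$ is an upper bound on all $v_i(\alpha,\dots,\alpha)$, and
\[
\lambda=\min\{1,\alpha-\rho\}.
\]

A random bid profile is a \emph{coarse correlated equilibrium} (CCE) if $\E\,U_i(b_i,z_i)\ge\E\,U_i(b,z_i)$ for every user $i$ and every fixed $b\ge0$. Pure and mixed Nash equilibria (NE) are special cases. A mixed NE always exists. Indeed, a bid with $|b|>H$ is worse than bidding zero, and a game with continuous payoffs on compact metric strategy spaces has a mixed NE \cite{Glicksberg}.

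\begin{lemma}\label{lem:dev}
(a) For each $b$, the function $U_i(b,\cdot)$ is convex and nonincreasing on $\mathbb R_+^K$.

(b) For each $z\ge0$ and $x\in[0,\rho]^K$ there is a bid $b$ with
\[
U_i(b,z)\ge\lambda v_i(x)-\sum_kx_k(z_k+\beta).
\]
\end{lemma}

\begin{proof}
(a) The user receives power exactly from the relays with $b_k>0$. The reciprocal powers $(b_k+z_k+\beta)/(\alpha b_k)$ are affine and increasing in $z$, so Lemma~\ref{lem:convex} applies.

(b) If $\lambda=0$, take $b=0$. Otherwise the bid
\begin{equation}\label{eq:bid}
b_k=\frac{x_k(z_k+\beta)}{\alpha-x_k}
\end{equation}
buys exactly $x$. As $\alpha-x_k\ge\lambda$, its payoff is at least $u=v_i(x)-\lambda^{-1}\sum_kx_k(z_k+\beta)$. The better of this bid and the zero bid earns at least $\max\{u,0\}\ge\lambda u$.
\end{proof}

\subsection{Efficiency}

\begin{theorem}\label{th:eff}
Let $\alpha\ge1$ and $0<\rho\le1$. In every network, every CCE satisfies
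\[
\E\,\SW\ \ge\ \min\{1,\alpha-\rho\}\,\OPT_\rho-K\beta .
\]
In particular, $\E\,\SW\ge\OPT-K\beta$ when $\alpha=2$. If the users' channel parameters are private and independent across users, with $\E H<\infty$, then every Bayesian NE satisfies the same bound with $\E\,\OPT_\rho$ in place of $\OPT_\rho$.
\end{theorem}

\begin{proof}
Bidding zero earns zero, so expected bids are finite. Put $p_k=\beta+\E\sum_jb_{jk}$. The equilibrium condition, Jensen's inequality and Lemma~\ref{lem:dev} give, for all $x\in[0,\rho]^K$,
\begin{equation}\label{eq:chain}
\E\,U_i(b_i,z_i)\ \ge\ \sup_b\E\,U_i(b,z_i)\ \ge\ \sup_bU_i(b,\E z_i)\ \ge\ \lambda v_i(x)-p\cdot x .
\end{equation}
Take $x=x_i^*$, where $x^*$ solves (\ref{eq:opt}), and sum over $i$. The expected payments add up to $|p|-K\beta$, so
\[
\E\,\SW-(|p|-K\beta)\ge\lambda\OPT_\rho-|p| .
\]
This is the first claim.

In the Bayesian case $z_i$ is independent of the type of user $i$. Hence (\ref{eq:chain}) holds for almost every type, with the expected payoff conditioned on that type and with the same vector $p$. For each profile of types, insert its optimal allocation and sum over $i$. Then average over the profiles.
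\end{proof}

The penalty $p\cdot x$ in (\ref{eq:chain}) is linear. The theorem therefore also holds against a stronger planner, who may time-share among allocations with $x_{ik}\le\rho$ and must meet the power constraints only on average. Without any margin, the loss is bounded in bits.

\begin{corollary}
For $\alpha=1$, every CCE satisfies $\E\,\SW\ge\OPT-\min\{I,\,K/(2\ln2)\}-K\beta$. If all routes have two hops, $I$ can be replaced by $I/2$.
\end{corollary}

\begin{proof}
Let $x^*$ attain $\OPT$. In (\ref{eq:chain}) use the bid $b_k=x^*_{ik}(\E z_{ik}+\beta)$. It costs at most $p\cdot x_i^*$ and buys $x'_{ik}=x^*_{ik}/(1+x^*_{ik})$ against $\E z_i$. Summing as before gives $\E\,\SW\ge\SW(x')-K\beta$.

By (\ref{eq:snr}), $1/s_r$ is a multilinear polynomial in the reciprocal powers with nonnegative coefficients. Passing from $x^*$ to $x'$ thus divides $s_r$ by at most $\prod_{k\in r}(1+x^*_{ik})$. A user whose optimal mode has $m\ge1$ relays loses at most $\frac1{1+m}\sum_k\log_2(1+x^*_{ik})$, the sum being over these relays. This is at most $1$ and at most $\sum_kx^*_{ik}/(2\ln2)$. With two-hop routes each $s_r$ is at worst halved, and the loss is at most $1/2$.
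\end{proof}

\subsection{Fairness}

To control how the benefit is divided, replace payments by budgets, as in \cite{FLZ}. User $i$ now maximizes $v_i$ subject to $|b_i|\le w_i$, where $w_i>0$ and $\sum_iw_i+K\beta=1$. A mixed NE exists as before. With a 3~dB margin, no group could improve the rates of all its members by withdrawing its share of the nominal power.

\begin{theorem}\label{th:fair}
Let $\alpha=2$ and consider any CCE of the budget game. Let $C$ be a nonempty set of users, and let $x\ge0$ satisfy $\sum_{i\in C}x_{ik}\le\sum_{i\in C}w_i$ for all $k$. Then some $i\in C$ has expected rate increase at least $v_i(x_i)$. In particular, every user $i$ obtains at least $v_i(w_i,\dots,w_i)$ in expectation.
\end{theorem}

\begin{proof}
With $p$ as above we have $|p|\le1$, so $\sum_{i\in C}p\cdot x_i\le\sum_{i\in C}w_i$. Hence $p\cdot x_i\le w_i$ for some $i\in C$. For this user, the bid (\ref{eq:bid}) with $z=\E z_i$ costs at most $p\cdot x_i$, because $x_{ik}\le1$. It is therefore affordable. By Lemma~\ref{lem:dev}(a) and Jensen's inequality, its expected rate increase is at least $v_i(x_i)$.
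\end{proof}

\subsection{Asynchronous Best Response Updates}

We return to the auction with payments and show how users can obtain the guarantee of Theorem~\ref{th:eff} without computing an equilibrium. We make two changes to the updates of \cite{HHCP}: a user responds to the running average of the competing bids, and it perturbs this average slightly.

Fix $\delta>0$ and $0<\gamma\le H$. Bids lie in the grid $G=\{b\in\delta\mathbb Z_+^K:|b|\le H\}$, on which all payoffs lie in $[-H,H]$. Let $V_i(z)=\max_{b\in G}U_i(b,z)$, and let $\mathcal B_i(z)$ be a maximizer, with ties broken by a fixed rule. Write $\bar z_i(t)=\frac1t\sum_{u=1}^tz_i(u)$ and $\bar z_i(0)=0$. Each relay broadcasts the running average of its total bid, from which a user obtains $\bar z_{ik}$ by subtracting its own average.

\medskip
\noindent\textbf{Algorithm 1.} User $i$ starts with any bid in $G$ and has its own set $\mathcal T_i$ of update slots. In a slot $t\notin\mathcal T_i$ it keeps its bid. In a slot $t\in\mathcal T_i$ it does the following.
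\begin{enumerate}
\item For each $k$, read a possibly outdated value $\hat z_k=\bar z_{ik}(\sigma_k)$, with time stamp $\sigma_k<t$.
\item Draw a fresh vector $\zeta$ uniformly from $[0,\gamma]^K$.
\item Bid $b_i(t)=\mathcal B_i(\hat z+\zeta)$.
\end{enumerate}
The update slots and time stamps are arbitrary, but do not depend on the random draws. Let $t-D_t$ be the oldest time stamp behind any bid in force in slot $t$, with $D_t=t$ if some user has not yet updated. The users need not know $D_t$.

\begin{theorem}\label{th:async}
The allocations $x(t)$ produced by Algorithm 1 satisfy, for every $T\ge1$,
\begin{equation}\label{eq:async}
\frac1T\sum_{t=1}^T\E\,\SW(x(t))\ \ge\ \lambda\OPT_\rho-K\Big(\beta+\frac\gamma2+I\delta\Big)-\frac{24I^3H^2}{\gamma T}\sum_{t=1}^T\frac{D_t}t .
\end{equation}
An update takes $O(K^2(1+H/\delta)^2)$ arithmetic operations and logarithm evaluations per listed mode.
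\end{theorem}

The last term of (\ref{eq:async}) tends to zero whenever $D_t=o(t)$, so delays may be unbounded. If $D_t\le D$ and $0<\varepsilon\le H$, take $\beta=\varepsilon/(4K)$, $\gamma=\varepsilon/(2K)$ and $\delta=\varepsilon/(4IK)$. The total error is then at most $\varepsilon$ once $T/(1+\ln T)\ge192I^3KH^2D/\varepsilon^2$. The basic model has a single listed mode, so the $2^K$ relay sets need not be enumerated.

\begin{proof}
\emph{Step 1: the grid.} Round the bid of Lemma~\ref{lem:dev}(b) up to multiples of $\delta$. This lowers the payoff by at most $K\delta$. If the rounded bid is outside $G$, its payoff is negative and the zero bid is better. Hence
\begin{equation}\label{eq:grid}
V_i(z)\ge\lambda v_i(x)-\sum_kx_k(z_k+\beta)-K\delta\qquad(z\ge0,\ x\in[0,\rho]^K).
\end{equation}

\emph{Step 2: a user who sees the current slot.} Let $\zeta$ be uniform on $[0,\gamma]^K$ and independent of the whole run. Put $\omega_t=\bar z_i(t)+\zeta$ and $b^\circ_t=\mathcal B_i(\omega_t)$. Since $t\omega_t=(t-1)\omega_{t-1}+(z_i(t)+\zeta)$, Lemma~\ref{lem:dev}(a) gives
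\begin{equation}\label{eq:btl}
tV_i(\omega_t)\le(t-1)U_i(b^\circ_t,\omega_{t-1})+U_i(b^\circ_t,z_i(t)+\zeta)\le(t-1)V_i(\omega_{t-1})+U_i(b^\circ_t,z_i(t)).
\end{equation}
Summing over $t$, we have for every realization
\begin{equation}\label{eq:lead}
\frac1T\sum_{t=1}^TU_i(b^\circ_t,z_i(t))\ge V_i(\bar z_i(T)+\zeta).
\end{equation}

\emph{Step 3: the actual user.} Put $e_t=4IHD_t/(\gamma t)$. We claim that
\begin{equation}\label{eq:stable}
\E\,U_i(b_i(t),z_i(t))\ge\E\,U_i(b^\circ_t,z_i(t))-6IHe_t .
\end{equation}
If $D_t>t/2$, then $e_t>1$ and the claim is trivial. Otherwise let $t_0=t-D_t\ge t/2$. For any user $j$ and any $t_0\le\sigma\le t$,
\[
|\bar z_{jk}(\sigma)-\bar z_{jk}(t_0)|\le\frac1{t_0}\sum_{u=t_0+1}^t\big(z_{jk}(u)+\bar z_{jk}(t_0)\big).
\]
The right sides add up over $k$ to at most $2IHD_t/t_0\le\gamma e_t$. So $\bar z_j(t)$, and the reading $\hat z$ behind $b_j(t)$, are both within $\ell_1$ distance $\gamma e_t$ of $\bar z_j(t_0)$. A shift of this size moves the uniform law on $[0,\gamma]^K$ by at most $e_t$ in total variation.

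Condition on the history through slot $t_0$, and let $\mu_j$ be the law of $\mathcal B_j(\bar z_j(t_0)+\zeta)$. The bids in force in slot $t$ were all drawn after slot $t_0$. Consider them in the order in which they were drawn, with ties ordered arbitrarily. Given all earlier draws, the law of $b_j(t)$ is within $e_t$ of $\mu_j$. Successive maximal couplings therefore give independent bids $\tilde b_j\sim\mu_j$ with $\Pr(\tilde b\ne b(t))\le Ie_t$.

For a bid profile $b$ define
\[
\Phi(b)=U_i\Big(b_i,\sum_{j\ne i}b_j\Big)-\int U_i\Big(b',\sum_{j\ne i}b_j\Big)\,\mu_i(db').
\]
Then $|\Phi|\le2H$, and $\E\,\Phi(\tilde b)=0$ by independence. Hence $\E\,\Phi(b(t))\ge-4IHe_t$. Finally, given the whole run, the law of $b^\circ_t$ is within $e_t$ of $\mu_i$. Replacing $b'$ by $b^\circ_t$ thus changes the integral by at most $2He_t$. This proves (\ref{eq:stable}).

\emph{Step 4: summation.} Combine (\ref{eq:stable}), (\ref{eq:lead}) and (\ref{eq:grid}) with $x=x_i^*$, where $x^*$ solves (\ref{eq:opt}), and sum over $i$. Since $\sum_ix^*_{ik}\le1$, the term $\sum_ix_i^*\cdot\bar z_i(T)$ is at most the average total payment. The perturbation contributes at most $K\gamma/2$ in expectation. Adding the payments back to the payoffs gives (\ref{eq:async}).

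\emph{Step 5: computing $\mathcal B_i(z)$.} Let $N=\lfloor H/\delta\rfloor$ and fix a listed mode. For each route $r$ and each $n\le N$, compute the largest $s_r$ obtainable by spending $n\delta$ on $r$. As (\ref{eq:snr}) has one factor per relay, dynamic programming does this with $O((N+1)^2)$ operations per relay. Next add the routes one at a time, allowing a route to be skipped if subsets are admissible. The routes are disjoint, so this tabulates the largest total SNR $F(m,n)$ obtainable with $m$ relays and expenditure $n\delta$, at a cost of $O(K(N+1)^2)$ per route. It remains to maximize $\log_2(1+\Gamma_i+F(m,n))/(1+m)-n\delta$ over the table and over the listed modes.
\end{proof}

Exact maximization is not essential. A fixed rule with error $\xi$ adds $t\xi$ to (\ref{eq:btl}), and hence at most $I\xi T$ to the error in (\ref{eq:async}). Note that the theorem concerns time averages. It does not assert that the bids converge.

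\section{Converse Results}

\subsection{Tightness for the Auction}\label{sec:tight}

\begin{theorem}\label{th:tight}
Let $1\le\alpha<2$ and $\varepsilon>0$. There is a single-relay network in the basic model, with $\OPT>0$, that has for all small $\beta$ a pure NE with $\SW\le(\alpha-1+\varepsilon)\OPT$.
\end{theorem}

\begin{proof}
For $\tau\in(0,1)$ put $p_0=(\sqrt\alpha-\sqrt\tau)^2$. If $\alpha>1$, the choice $\tau=1/\alpha$ gives $p_0/(1-\tau)=\alpha-1$. If $\alpha=1$, this ratio tends to $0$ as $\tau\to1$. So we can fix $\tau$, $c$ and an integer $N\ge2$ with
\[
c(1-1/N)>p_0,\qquad c<(\alpha-1+\varepsilon)(1-\tau).
\]
Let $\eta>0$ be small, and measure rates and bids in units of $\eta/(2\ln2)$. All first hops have $a=1/\eta$. User $0$ has $\Gamma=\eta\tau$ and $g=\eta$. Since $s\le gx$,
\[
v_0(x)=\frac1\eta\Big[\ln\frac{1+\Gamma+s}{(1+\Gamma)^2}\Big]_+\le[x-\tau]_+ ,
\]
and $v_0(1)\to1-\tau$ as $\eta\to0$. Users $1,\dots,N$ have $\Gamma=0$ and $g=\eta c/\alpha$. Their common rate increase $v$ is concave and satisfies $v(x)\le cx/\alpha$. Moreover, $v'\to c/\alpha$ uniformly on $[0,\alpha]$. Fix $\eta$ so small that $\alpha v'(x)(1-1/N)>p_0$ on $[0,\alpha]$ and $c<(\alpha-1+\varepsilon)v_0(1)$.

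For $\beta<\alpha v'(0)$, the equation $\alpha v'(\alpha\sigma)(1-\sigma)(1-N\sigma)=\beta$ has a root $\sigma\in(0,1/N)$. Put $p=\alpha v'(\alpha\sigma)(1-\sigma)>p_0$. Let user $0$ bid zero and let the others bid $\sigma p$. The bids and the reserve add up to $p$. Users $1,\dots,N$ have concave payoffs and satisfy the first-order condition, so they are at best responses. To obtain a fraction $\phi\in[0,1)$ of the power, user $0$ must pay $p\phi/(1-\phi)$. This is not profitable, because
\[
\alpha\phi-\tau-\frac{p_0\phi}{1-\phi}=\alpha+p_0-\tau-\Big(\alpha(1-\phi)+\frac{p_0}{1-\phi}\Big)\le(\sqrt\alpha-\sqrt{p_0})^2-\tau=0 .
\]
The profile is thus an NE. It has $\SW\le N\sigma c\le c$, whereas $\OPT\ge v_0(1)$.
\end{proof}

User $0$ also shows why we changed the payment rule of \cite{HHCP}, where payments are a fixed positive price times $x$ or $s$. Fix any $\alpha\ge1$ and $\tau=1/2$. As $\eta\to0$, the expression for $v_0$ without its positive part tends to $x-\tau$, and $s/\eta$ tends to $x$, both in $C^1[0,\alpha]$. For small $\eta$, therefore, $v_0/x$ and $v_0/s$ are strictly increasing wherever $v_0>0$. Any positive bid with nonnegative payoff is then beaten by a larger bid. This is the all-or-nothing case of the best responses in \cite{HHCP}. In a network of such users, the only possible pure NE of the power or SNR auction leaves the relay idle, whatever the price and the margin.

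\subsection{Tightness for All Polynomial-Time Algorithms}

\begin{theorem}\label{th:hard}
Let $\rho=1/n$ for an integer $n\ge1$, let $1\le\alpha<1+\rho$, and let $\varepsilon>0$. Unless $\mathrm P=\mathrm{NP}$, no polynomial-time algorithm finds in every network an allocation $x\ge0$ with
\[
\sum_ix_{ik}\le\alpha\ \text{ for all }k\qquad\text{and}\qquad\SW(x)\ge(\alpha-\rho+\varepsilon)\OPT_\rho .
\]
This holds if each user's only nonempty mode is one multi-hop route. It also holds if each user's only nonempty mode is one group of two-hop routes.
\end{theorem}

We reduce from Label Cover. An instance consists of a simple bipartite graph on $X\cup Y$, with all degrees equal to $d'$ in $X$ and to $d$ in $Y$, a finite alphabet $\Sigma$, and a map $\pi_{uw}:\Sigma\to\Sigma$ for each edge $uw$ with $u\in X$ and $w\in Y$. A labeling $\psi:X\cup Y\to\Sigma$ satisfies this edge if $\pi_{uw}(\psi(u))=\psi(w)$. We use the following known theorem \cite{ALMSS,Raz}, in the regular form of \cite{Feige}.

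\begin{quote}
For every $\eta>0$ there are constants $|\Sigma|,d,d'$ for which it is NP-hard to distinguish instances where some labeling satisfies all edges (\emph{yes} instances) from instances where every labeling satisfies at most a fraction $\eta$ of the edges (\emph{no} instances).
\end{quote}

Write $N(\cdot)$ for neighborhoods. Create one relay $(w,f)$ for each $w\in Y$ and each function $f:\Sigma\to N(w)$. For $u\in X$ and $\sigma\in\Sigma$ let
\[
S_{u,\sigma}=\{(w,f):\ w\in N(u),\ f(\pi_{uw}(\sigma))=u\}.
\]
All these sets have the constant size $L=d'd^{|\Sigma|-1}$. The number of relays is $K=|Y|d^{|\Sigma|}=L|X|$.

\begin{lemma}\label{lem:sets}
In a yes instance, some $K/L$ of these sets partition the relays. In a no instance, take any multiset of the sets, and let $Z_k$ count its members that contain relay $k$. Then, for every $h\ge1$,
\[
\frac1K\sum_kZ_k(h-Z_k)\le\frac{(h-1)^2}4+(h^2+h)\sqrt\eta .
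\]
\end{lemma}

\begin{proof}
If $\psi$ satisfies all edges, then $(w,f)\in S_{u,\psi(u)}$ exactly when $u=f(\psi(w))$. This gives the partition.

In a no instance, let $A_u$ be the multiset of labels $\sigma$ for which $S_{u,\sigma}$ is chosen. Put $\Lambda=\eta^{-1/2}$, and call $u$ \emph{light} if $|A_u|\le\Lambda$. Fix $w\in Y$. For $j\in\Sigma$ and $u\in N(w)$, let $n_j(u)$ count the $\sigma\in A_u$ with $\pi_{uw}(\sigma)=j$. For $u$ uniform in $N(w)$ define
\[
\mu_j=\E\,n_j,\qquad \nu_j=\Pr(n_j>0),\qquad \mu=\sum_j\mu_j=\E|A_u|,\qquad t_w=\max_j\Pr(n_j>0,\ u\text{ light}).
\]
For a uniformly random $f$, the load of relay $(w,f)$ is $Z=\sum_jn_j(f(j))$. This is a sum of independent terms, with mean $\mu$. By Cauchy--Schwarz, $\mu_j^2\le\nu_j\E\,n_j^2$. Since $n_j$ is a nonnegative integer,
\[
\operatorname{Var}n_j\ge(1-\nu_j)\E\,n_j^2\ge(1-\nu_j)\mu_j .
\]
If $\mu\ge h$, then $\E\,Z(h-Z)\le\mu(h-\mu)\le0$. If $\mu<h$, Markov's inequality gives $\nu_j\le h/\Lambda+t_w$ for all $j$, and so
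\[
\E\,Z(h-Z)\le h\mu-\mu^2-\mu+\mu\max_j\nu_j\le\frac{(h-1)^2}4+\frac{h^2}\Lambda+ht_w .
\]
The final bound thus holds in both cases.

Label each $w$ by a $j$ that attains $t_w$. Label each light $u$ with $A_u\ne\emptyset$ by a uniformly random element of $A_u$, and label the other vertices arbitrarily. The expected fraction of satisfied edges is at least the average of $t_w/\Lambda$ over $w$. Hence the average of $t_w$ is at most $\Lambda\eta=\sqrt\eta$. Averaging the previous bound over $w$ completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:hard}]
By increasing $\alpha$ slightly and halving $\varepsilon$, we may assume that $\alpha$ is rational and $\alpha>1$. Put $h=2\alpha n-1$ and $\theta=h/\alpha$, so that $\theta-n=(\alpha n-1)/\alpha>0$.

\emph{The network.} Create $n$ users for each pair $(u,\sigma)$, and write $S_i=S_{u,\sigma}$ for each such user $i$. Then $I\le n|\Sigma|K$. The only nonempty mode of user $i$ splits $S_i$ into $L/\ell$ routes with $\ell$ relays each. The choices $\ell=L$ and $\ell=1$ give the two cases of the theorem. Put
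\[
s^*=2^{L+1}-2,\qquad s_0=\ell s^*/L .
\]
For a small rational $c>0$, set $\Gamma_i=1$ and $g_{rk}=1/c$, and define $a_r$ by $(1+1/a_r)(1+c\theta)^\ell=1+1/s_0$. This $a_r$ is rational, and it is positive when $c$ is small. With $y_k=1/x_{ik}$, equations (\ref{eq:snr}) and (\ref{eq:v}) become
\[
1+\frac1{s_r}=\Big(1+\frac1{s_0}\Big)\prod_{k\in r}\frac{1+cy_k}{1+c\theta},\qquad
v_i=\frac1{L+1}\Big[\log_2\frac{2+\sum_rs_r}{2+s^*}\Big]_+ .
\]
Uniformly for $y\in[0,2L\theta]^{S_i}$, Taylor's formula gives
\[
\sum_rs_r=s^*+c\,s_0(1+s_0)\sum_{k\in S_i}(\theta-y_k)+O(c^2).
\]
Here and below, implied constants depend on $\alpha,n,\eta$, but not on $c$ or on the size of the instance. Hence, with $C=c\,s_0(1+s_0)/\big((L+1)2^{L+1}\ln2\big)$,
\begin{equation}\label{eq:lin}
v_i(x_i)=C\Big(\Big[\sum_{k\in S_i}\Big(\theta-\frac1{x_{ik}}\Big)\Big]_++O(c)\Big).
\end{equation}
This also holds when some $y_k$ exceeds $2L\theta$ or is infinite. To see this, lower all such $y_k$ to $2L\theta$. At the new point $\sum_k(\theta-y_k)\le-L\theta$, so $v_i=0$ there for small $c$. By monotonicity, both $v_i$ and the positive part in (\ref{eq:lin}) vanish at the original point.

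\emph{Yes instances.} For each set of the partition in Lemma~\ref{lem:sets}, give each of its $n$ users power $1/n$ on every relay of the set. This is feasible in (\ref{eq:opt}) and serves $nK/L$ users. By (\ref{eq:lin}),
\begin{equation}\label{eq:yes}
\OPT_\rho\ge CK\Big(\frac{n(\alpha n-1)}\alpha-O(c)\Big).
\end{equation}

\emph{No instances.} Let $x$ be any allocation with $\sum_ix_{ik}\le\alpha$. Let $F$ be the set of users for whom the positive part in (\ref{eq:lin}) is nonzero, and let $Z_k$ count the $i\in F$ with $k\in S_i$. By Cauchy--Schwarz, the sum of $1/x_{ik}$ over these $Z_k$ users is at least $Z_k^2/\alpha$. Thus (\ref{eq:lin}) and Lemma~\ref{lem:sets} give
\begin{equation}\label{eq:no}
\SW(x)\le C\Big(\frac1\alpha\sum_kZ_k(h-Z_k)+O(cK)\Big)\le CK\Big(\frac{(\alpha n-1)^2+(h^2+h)\sqrt\eta}\alpha+O(c)\Big).
\end{equation}

The ratio of the main terms in (\ref{eq:no}) and (\ref{eq:yes}) is $(\alpha n-1)/n=\alpha-\rho$. Choose first $\eta$ and then $c$ so small that the ratio of the two bounds is below $\alpha-\rho+\varepsilon/2$. All SNR parameters are then rational constants, and the network has polynomial size. Running the supposed algorithm and evaluating $\SW(x)/K$ to a fixed accuracy would distinguish yes instances from no instances.
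\end{proof}

In these networks $\SW=O(K)$ and the gap is $\Omega(K)$. The theorem therefore extends to randomized algorithms with a guarantee in expectation, unless $\mathrm{NP}\subseteq\mathrm{BPP}$. Under that assumption, the factor $\lambda$ attained by Algorithm~1 is the best possible whenever $1/\rho$ is an integer and $\lambda<1$.

\subsection{The Basic Model}

The reduction above needs users who cannot drop individual relays. When they can, a margin is still necessary.

\begin{theorem}\label{th:basic}
There is a constant $\alpha_0>1$ such that, in the basic model, it is NP-hard to find $x\ge0$ with $\sum_ix_{ik}\le\alpha_0$ for all $k$ and $\SW(x)\ge\OPT$.
\end{theorem}

\begin{proof}
By \cite{BK}, there is $\kappa\in(0,1)$ with the following property. Given an $n$-vertex graph of maximum degree $3$ and an integer $j\le n$, it is NP-hard to distinguish independence number at least $j$ from independence number at most $j-\kappa n$. Put $\alpha_0=1+\kappa/2000$.

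The users are the vertices. Each edge is a \emph{weak} relay for its two endpoints. Add private weak relays until every user has exactly three. Add also $n-j$ \emph{strong} relays, common to all users. Weak relays have weight $w_k=1$ and strong relays have $w_k=6$. With $\eta=K^{-2}$, set $\Gamma_i=100\eta$ and all $a_r=1/\eta$. Set $g_{ik}=(100+w_k)\eta$ if $k$ is a strong relay or a weak relay of user $i$, and $g_{ik}=\eta$ otherwise. In units of $\eta/\ln2$, the rate increase from a set $S$ of relays is
\[
\frac1{|S|+1}\sum_{k\in S}\big(g_{ik}x_{ik}/\eta-100\big)+O(1/K),
\]
uniformly for $x_{ik}\le\alpha_0$. Since $K\ge n$, the errors add up to $O(1)$.

If there is an independent set of size $j$, give each of its members its three weak relays, and give each other user one strong relay, all at nominal power. This shows that $\OPT\ge3(n-j)+3j/4-O(1)$.

Now let the independence number be at most $j-\kappa n$, and allow power $\alpha_0$. Deleting nonpositive terms from $S$ does not decrease the main term above. A positive term requires $x_{ik}>100/106>\alpha_0/2$, so the remaining sets are disjoint. Each remaining term is at most $w_k+106(\alpha_0-1)$. Up to a total error of $106(\alpha_0-1)n+O(1)$, each user thus gains at most $\sum_{k\in S}w_k/(|S|+1)$.

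For a user with $\sigma\ge1$ strong relays, this is at most $6\sigma/(\sigma+1)\le2+\sigma$. There are at most $n-j$ such users. Any other user gains $3/4$ if it holds all three of its weak relays, and at most $2/3$ otherwise. The users holding three weak relays form an independent set. Therefore
\[
\SW(x)\le3(n-j)+\frac{2j}3+\frac{j-\kappa n}{12}+0.053\,\kappa n+O(1)\le3(n-j)+\frac{3j}4-0.03\,\kappa n+O(1).
\]
For large $n$, an allocation with $\SW(x)\ge\OPT$ thus separates the two cases.
\end{proof}

\section{Conclusions}

For AF networks with orthogonal channels, the pay-your-bid share auction with power margin $\alpha\in[1,2]$ guarantees the fraction $\alpha-1$ of the nominal optimum as the reserve bid tends to zero, and for $\alpha<2$ no larger fraction. The guarantee needs no condition on channel gains or on which relays are used, and asynchronous local updates approach it in time average. With prescribed routes or relay groups, the same tradeoff limits every polynomial-time controller unless $\mathrm P=\mathrm{NP}$.

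Two questions remain open. In the basic model we have placed the margin needed by polynomial-time algorithms only between a constant $\alpha_0>1$ and $2$. Also, our proofs do not cover decode-and-forward relays, whose rate is a minimum over hops and need not be convex in the reciprocal powers.

\begin{thebibliography}{99}
\small
\bibitem{HHCP} J. Huang, Z. Han, M. Chiang and H. V. Poor, ``Auction-based resource allocation for multi-relay asynchronous cooperative networks,'' arXiv:0801.3097, 2008.
\bibitem{HHCPJ} J. Huang, Z. Han, M. Chiang and H. V. Poor, ``Auction-based resource allocation for cooperative communications,'' \emph{IEEE J. Sel. Areas Commun.}, vol. 26, no. 7, 2008.
\bibitem{Kelly} F. P. Kelly, ``Charging and rate control for elastic traffic,'' \emph{Eur. Trans. Telecommun.}, vol. 8, 1997.
\bibitem{NgYu} T. C.-Y. Ng and W. Yu, ``Joint optimization of relay strategies and resource allocations in cooperative cellular networks,'' \emph{IEEE J. Sel. Areas Commun.}, vol. 25, no. 2, 2007.
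\bibitem{KA} S. Kadloor and R. Adve, ``Relay selection and power allocation in cooperative cellular networks,'' arXiv:0903.2426, 2009.
\bibitem{LTH} Y. Liu, M. Tao and J. Huang, ``An auction approach to distributed power allocation for multiuser cooperative networks,'' arXiv:1210.4749, 2012.
\bibitem{JT} R. Johari and J. N. Tsitsiklis, ``Efficiency loss in a network resource allocation game,'' \emph{Math. Oper. Res.}, vol. 29, no. 3, 2004.
\bibitem{ST} V. Syrgkanis and \'E. Tardos, ``Composable and efficient mechanisms,'' in \emph{Proc. STOC}, 2013.
\bibitem{CV} I. Caragiannis and A. A. Voudouris, ``Welfare guarantees for proportional allocations,'' \emph{Theory Comput. Syst.}, vol. 59, no. 4, 2016.
\bibitem{CST} G. Christodoulou, A. Sgouritsa and B. Tang, ``On the efficiency of the proportional allocation mechanism for divisible resources,'' \emph{Theory Comput. Syst.}, vol. 59, no. 4, 2016.
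\bibitem{CFS} I. Caragiannis, D. Fotakis and S. Skoulakis, ``A unified framework for uniform-price resource allocation mechanisms,'' arXiv:2606.06151, 2026.
\bibitem{RT} T. Roughgarden and \'E. Tardos, ``How bad is selfish routing?'' \emph{J. ACM}, vol. 49, no. 2, 2002.
\bibitem{KV} A. Kalai and S. Vempala, ``Efficient algorithms for online decision problems,'' \emph{J. Comput. Syst. Sci.}, vol. 71, no. 3, 2005.
\bibitem{DS} C. Daskalakis and V. Syrgkanis, ``Learning in auctions: Regret is hard, envy is easy,'' in \emph{Proc. FOCS}, 2016.
\bibitem{Feige} U. Feige, ``A threshold of $\ln n$ for approximating set cover,'' \emph{J. ACM}, vol. 45, no. 4, 1998.
\bibitem{BFF} S. Barman, O. Fawzi and P. Ferm\'e, ``Tight approximation guarantees for concave coverage problems,'' in \emph{Proc. STACS}, 2021.
\bibitem{PG} D. Paccagnan and M. Gairing, ``In congestion games, taxes achieve optimal approximation,'' in \emph{Proc. ACM EC}, 2021; arXiv:2105.07480.
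\bibitem{HA} M. O. Hasna and M.-S. Alouini, ``Outage probability of multihop transmission over Nakagami fading channels,'' \emph{IEEE Commun. Lett.}, vol. 7, no. 5, 2003.
\bibitem{Glicksberg} I. L. Glicksberg, ``A further generalization of the Kakutani fixed point theorem, with application to Nash equilibrium points,'' \emph{Proc. Amer. Math. Soc.}, vol. 3, 1952.
\bibitem{FLZ} M. Feldman, K. Lai and L. Zhang, ``A price-anticipating resource allocation mechanism for distributed shared clusters,'' in \emph{Proc. ACM EC}, 2005.
\bibitem{ALMSS} S. Arora, C. Lund, R. Motwani, M. Sudan and M. Szegedy, ``Proof verification and the hardness of approximation problems,'' \emph{J. ACM}, vol. 45, no. 3, 1998.
\bibitem{Raz} R. Raz, ``A parallel repetition theorem,'' \emph{SIAM J. Comput.}, vol. 27, no. 3, 1998.
\bibitem{BK} P. Berman and M. Karpinski, ``On some tighter inapproximability results,'' in \emph{Proc. ICALP}, 1999.
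\end{thebibliography}

\end{document}
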